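\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Pois}{Pois}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[On the limits of some gateways]
{On the limits of some gateways: changes of variable and the Nevai class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sum rules, Verblunsky coefficients, Nevai class, M\"obius transform,
Szeg\H{o} mapping, Beurling--Helson theorem}
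\subjclass{42C05, 47B36, 42A16}

\begin{abstract}
Square summability of Verblunsky coefficients survives every bi-Lipschitz change
of variable on the unit circle. We show that the exponent $2$ cannot be increased.
For each homeomorphism of the circle other than a rotation or a reflection, there
is a measure whose coefficients belong to $\ell^p$ for all $p>2$, while those of
its image do not tend to zero. For a disk automorphism other than a rotation, we
find the exact threshold among monotone bounds on the coefficients, namely
$o(n^{-1/2})$. We also show that the Szeg\H{o} mapping is, up to sign, the only
homeomorphism from a half circle onto $[-2,2]$ which takes all symmetric measures
of the Nevai class to the Nevai class of the interval.
\end{abstract}

\maketitle

\section{Introduction}

A change of variable acts on a measure in a simple way, but its action on the
recursion coefficients of the orthogonal polynomials is rarely explicit. Which
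properties of the coefficients does it preserve? Sum rules provide one answer.
Let $\lambda$ be the uniform law on the unit circle $\T$ and $\mathcal K$ the
relative entropy. For a nontrivial probability measure $\nu$ with Verblunsky
coefficients $\alpha_k(\nu)$, the Szeg\H{o}--Verblunsky identity reads
\begin{equation}\label{SV}
\mathcal K(\lambda\,|\,\nu)=-\sum_{k\ge0}\log(1-|\alpha_k(\nu)|^2).
\end{equation}
Finiteness of the left side is unaffected when $\nu$ is replaced by its pushforward
$T(\nu)$ under a bi-Lipschitz homeomorphism $T$. Hence so is the condition
$(\alpha_k)\in\ell^2$.

Gamboa, Nagel and Rouault \cite{GNR} transport entire sum rules along several
classical mappings, and call the resulting connections gateways. For the M\"obius
transform $m_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$ they obtain a sum rule relative to
the Poisson measure. From a formula of Bessonov and Denisov \cite{BD} they derive
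a second one with the same spectral side. The two coefficient sides are therefore
finite simultaneously.

It is natural to ask what passes through a gateway when the entropy is infinite.
The weakest decay one may hope to keep is membership of the Nevai class
\[
\N=\{\nu:\alpha_k(\nu)\to0\}.
\]
By Rakhmanov's theorem \cite[Chapter 9]{Simon}, $\N$ contains all measures with an
almost everywhere positive density, and this subclass is again invariant under
bi-Lipschitz maps. We are not aware of earlier results on the invariance of $\N$
itself, or of the conditions $(\alpha_k)\in\ell^p$ with $p>2$. We prove the following.
\begin{itemize}
\item If a homeomorphism $T$ of $\T$ is neither a rotation nor a reflection, no
condition $\sum\Gamma(|\alpha_k(\nu)|)<\infty$ with $\Gamma$ continuous, increasing
and $\Gamma(t)=o(t^2)$ implies $T(\nu)\in\N$ (Theorem \ref{thm:rigid}). No
regularity of $T$ is assumed.
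\item For $T=m_\zeta$, $0<|\zeta|<1$, a nonincreasing bound
$|\alpha_n(\nu)|\le\epsilon_n$ forces $T(\nu)\in\N$ if and only if
$\sqrt n\,\epsilon_n\to0$. If $\sqrt n\,\epsilon_n$ is unbounded, the coefficients
of $T(\nu)$ may approximate every finite sequence in the disk
(Theorem \ref{thm:mob}).
\item Among homeomorphisms with the same symmetry, the Szeg\H{o} and
Delsarte--Genin mappings are, up to sign, the only ones which carry the symmetric
measures of $\N$ to the Nevai class of $[-2,2]$ (Corollary \ref{cor}).
\end{itemize}

The first statement is a nonlinear relative of the Beurling--Helson theorem
\cite{BH} on absolutely convergent Fourier series. The linear problem for
$\ell^p$ is studied in \cite{Leb} and, for M\"obius transforms, in \cite{SZ}. The
two problems have different answers. By M.~Riesz's theorem, a piecewise linear
homeomorphism acts boundedly on Fourier coefficients in $\ell^p$ for every
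$1<p<\infty$, whereas our result applies to all such maps except isometries.

Our examples spread a fixed amount of entropy over many coefficients of $\nu$, in
such a way that $T$ gathers part of it in a few coefficients of $T(\nu)$. For smooth
maps the spreading comes from the curvature of $T$. We estimate it by the nonlinear
stationary phase method of Deift and Zhou \cite{DZ}, see also Do \cite{Do}. For
the remaining maps we use the failure of $T$ to commute with harmonic conjugation.
By modifying the measure away from an arc, we give random signs to the phase of
its orthogonal polynomials on that arc, and leave the phase for the image measure
almost independent of these signs.

Section \ref{sec:op} collects facts on orthogonal polynomials, and the results are
stated in Section \ref{sec:results}. Section \ref{sec:small} describes the two ways
of producing small coefficients. The proofs occupy Sections \ref{sec:mob} and
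\ref{sec:rigid}, except for the stationary phase estimate, which is proved in the
Appendix.

\section{Orthogonal polynomials}\label{sec:op}

Orthogonality measures on $\T$ are finite, positive and nontrivial, that is, of
infinite support. Normalizing them does not change their Verblunsky coefficients
(V-coefficients for short). The norms $\|\cdot\|_p$ refer to $\lambda$, and functions
on arcs are identified with functions of the angle. We write $P_{<k}$, $P_{\ge k}$
for the Fourier projections, $\widetilde V$ for the conjugate function of $V$, and
\[
\PP(x)=\frac{1-|x|^2}{|1-x|^2}=1+2\Re\frac{x}{1-x}\qquad(x\in\D).
\]

\subsection{OPUC}
The facts in this subsection can be found in \cite{Simon}. The map
$\nu\mapsto(\alpha_k)$ is a homeomorphism from the nontrivial probability measures,
with the weak topology, onto $\D^{\mathbb N}$. The first $n$ V-coefficients determine
the moments up to order $n$. Let $\varphi_k$ be the orthonormal polynomials,
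$\varphi_k^*$ the reversed ones, $\kappa_k=\varphi_k^*(0)$,
$b_k=\varphi_k/\varphi_k^*$ and $\rho_k=(1-|\alpha_k|^2)^{1/2}$. Then
\begin{equation}\label{rec}
\kappa_k=\rho_k\kappa_{k+1},\qquad
\rho_k\varphi_{k+1}^*=(1-\alpha_kzb_k)\varphi_k^*,\qquad
b_{k+1}=\frac{zb_k-\bar\alpha_k}{1-\alpha_kzb_k}.
\end{equation}
If $\deg p\le k$, then $\langle p,\varphi_k^*\rangle_\nu=p(0)/\kappa_k$. Thus
$\kappa_k$ is the maximum of $|p(0)|$ over such polynomials of norm one.

The Schur function $f=f_0$ of $\nu$ has iterates $f_k$, defined by
$zf_{k+1}=(f_k-\alpha_k)/(1-\bar\alpha_kf_k)$, and Schur parameters
$f_k(0)=\alpha_k$. Since $|x+y|\le(|x|+|y|)\,|1+\bar xy|$ for $x,y\in\D$,
\begin{equation}\label{geom}
|f_k(z)|\le\sum_{j\ge0}|z|^j|\alpha_{k+j}|,\qquad
|b_{k+1}(z)|\le|z|\,|b_k(z)|+|\alpha_k|\qquad(z\in\D).
\end{equation}
Khrushchev's formula \cite[Theorem 3]{Kh} says that $|\varphi_k|^2\nu$ has Schur
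function $b_kf_k$. In particular
\begin{equation}\label{khr}
|\varphi_k|^2\nu=\PP(zb_kf_k)\,\lambda\qquad\text{if }\|f_k\|_\infty<1.
\end{equation}
A probability measure $\nu_0$ is Bernstein--Szeg\H{o} (BS) of order $N$ if
$\alpha_k(\nu_0)=0$ for $k\ge N$. Given such a measure and $F\in H^\infty$ with
$\|F\|_\infty<1$, let $\nu_0[F]$ be the probability measure whose V-coefficients are
the first $N$ coefficients of $\nu_0$, followed by the Schur parameters of $F$. By
\eqref{khr},
\begin{equation}\label{glue}
\nu_0=|\varphi_N|^{-2}\lambda,\qquad \nu_0[F]=\PP(zb_NF)\,\nu_0 .
\end{equation}

Finally, let $\nu=w\lambda$ with $\log w\in L^1(\lambda)$, and let $D$ be the outer
function with $|D|^2=w$, $D(0)>0$, so that $D/\bar D=\exp(i\,\widetilde{\log w})$.
Szeg\H{o}'s theorem gives $\nu\in\N$ and $\|D\varphi_k^*-1\|_2\to0$. If $w$ is smooth
and positive, the convergence is uniform by Baxter's theorem.

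\subsection{Changing the weight}

\begin{lemma}\label{lem:pert}
{\rm(a)} If $\int|p|^2d\nu'/\int|p|^2d\nu\in[1-\varepsilon,1+\varepsilon]$ for all
nonzero polynomials of degree at most $k+1$, then
$|\alpha_k(\nu')-\alpha_k(\nu)|\le C\varepsilon$, with $C$ absolute.

{\rm(b)} Let $\nu'=(1+h)\nu$ with $M^{-1}\le1+h\le M$. Let $\Pi$ be the orthogonal
projection of $L^2(\nu)$ onto $E=\operatorname{span}(z,\dots,z^k)$, and
$R=h(1+\Pi h)^{-1}=(1+h\Pi)^{-1}h$. Then, with the polynomials and inner product
of $\nu$,
\begin{equation}\label{Tmat}
\alpha_k(\nu')=\frac{\alpha_k(\nu)+\langle R\varphi_k^*,z\varphi_k\rangle}
{1+\langle R\varphi_k^*,\varphi_k^*\rangle}.
\end{equation}
Consequently
\begin{equation}\label{stab}
|\alpha_k(\nu')-\alpha_k(\nu)|\le C_M\|h\varphi_k\|_{L^2(\nu)},
\end{equation}
and if $\sup|h|\le1/4$,
\begin{equation}\label{first}
|\alpha_k(\nu')|\ge\frac34\Big|\int h\,\bar z^{k+1}(\varphi_k^*)^2\,d\nu\Big|
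-|\alpha_k(\nu)|-\sup|h|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The unit vectors $u=\varphi_k^*$ and $v=z\varphi_k$ are orthogonal to $E$, and
$\langle u,v\rangle=\alpha_k$. So the squared distance from $1+yz^{k+1}$ to $E$ is
$\kappa_k^{-2}(1+|y|^2+2\Re(\bar y\alpha_k))$. Comparing these distances for $\nu$
and $\nu'$, with $y=0$ and $|y|=1$, gives (a).

In (b), $1+\Pi h$ is block triangular with diagonal blocks $\Pi(1+h)\Pi$ and $1$,
so its inverse has norm at most $C_M$. The vector $u'=(1+\Pi h)^{-1}u$ lies in $u+E$
and is orthogonal to $E$ in $L^2(\nu')$. Hence
$\alpha_k(\nu')=\langle u',v\rangle_{\nu'}/\langle u',u\rangle_{\nu'}$, which is
\eqref{Tmat}. The denominator equals $\|u'\|^2_{L^2(\nu')}\ge M^{-1}$, and
\eqref{stab} follows. If $\sup|h|\le1/4$, the Neumann series gives $\|R\|\le1/3$ and
$\|R-h\|\le\frac43\sup|h|^2$, whence \eqref{first}.
\end{proof}

\subsection{The Nevai class}
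The next lemma is an easy case of the relative asymptotics of M\'at\'e, Nevai and
Totik \cite{MNT}. We give the proof because $\mu$ may be singular.

\begin{lemma}\label{lem:rel}
Let $\mu\in\N$, let $q$ be a polynomial without zeros in $\overline\D$ with $q(0)>0$,
and let $\mu'=|q|^{-2}\mu$. Then $\mu'\in\N$ and
$\|\varphi_n^*(\mu')-q\varphi_n^*(\mu)\|_{L^2(\mu')}\to0$.
\end{lemma}

\begin{proof}
Let $d=\deg q$. The trial polynomial $q\varphi^*_{n-d}(\mu)$ gives
$\kappa_n(\mu')\ge q(0)\kappa_{n-d}(\mu)$. If $q_1$ has degree $d_1$ and
$\|qq_1-1\|_\infty\le\varepsilon$, the trial polynomial $q_1\varphi_n^*(\mu')$ gives
$(1+\varepsilon)\kappa_{n+d_1}(\mu)\ge|q_1(0)|\kappa_n(\mu')$. As
$\kappa_{n+1}(\mu)/\kappa_n(\mu)\to1$, we get $\kappa_n(\mu')/\kappa_n(\mu)\to q(0)$,
and so $\mu'\in\N$. Moreover, the inner products of unit vectors
$\langle q\varphi^*_{n-d}(\mu),\varphi_n^*(\mu')\rangle_{\mu'}$ and
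$\langle\varphi^*_{n-d}(\mu),\varphi_n^*(\mu)\rangle_{\mu}$ both tend to $1$.
\end{proof}

We shall use Wiener's averaging argument in the following form. For a finite measure
$\sigma$, a unimodular function $u$ and a bounded function $p$,
\begin{equation}\label{wiener}
\frac1L\sum_{j<L}\Big|\int pu^j\,d\sigma\Big|^2\le\sup|p|^2
\iint\Big|\frac1L\sum_{j<L}\big(u(z)\overline{u(z')}\big)^j\Big|\,d\sigma(z)\,d\sigma(z').
\end{equation}
The right side tends to $0$ as $L\to\infty$ if the level sets of $u$ are $\sigma$-null.

\begin{lemma}\label{lem:sub}
Let $\mu\in\N$ have no atoms, and put $\xi_n=\overline{zb_n}$,
$\sigma_n=|\varphi_n|^2\mu$. Then $\sigma_n\to\lambda$ weakly. For each bounded Borel
function $p_0$ there is a subsequence along which $\xi_n\to0$ weakly in $L^2(\mu)$
and $\int p_0\xi_n^2\,d\sigma_n\to0$.
\end{lemma}

\begin{proof}
The first claim follows from Khrushchev's formula and \eqref{geom}. For fixed $j$,
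\eqref{rec} shows that $\xi_{n+j}-\bar z^j\xi_n\to0$ and
$|\varphi_{n+j}/\varphi_n|\to1$ uniformly on $\T$. Let $p_1,\dots,p_r$ be continuous.
Apply \eqref{wiener} with $(\sigma,u,p)$ equal to $(\mu,\bar z,p_i\xi_n)$ and to
$(\sigma_n,\bar z^2,p_0\xi_n^2)$. Letting $n\to\infty$ and then $L\to\infty$, we obtain
\[
\liminf_{n\to\infty}\Big(\Big|\int p_0\xi_n^2\,d\sigma_n\Big|^2
+\sum_{i=1}^r\Big|\int p_i\xi_n\,d\mu\Big|^2\Big)=0 .
\]
A diagonal argument concludes the proof.
\end{proof}

\section{Mappings and results}\label{sec:results}

\subsection{M\"obius}
Let $\Pois(\zeta)=m_{-\zeta}(\lambda)$. The two sum rules of
\cite[Section 6.4]{GNR} can be written as
\begin{align}
\mathcal K(\Pois(\zeta)\,|\,\nu)
&=-\sum_{k\ge0}\log\big(1-|\alpha_k(m_\zeta(\nu))|^2\big)\label{SR1}\\
&=\log\frac{|1-\zeta f(\zeta)|^2}{(1-|\zeta|^2)(1-|f(\zeta)|^2)}
+\sum_{k\ge1}\log\frac{1-|\zeta f_k(\zeta)|^2}{1-|f_k(\zeta)|^2}.\label{SR2}
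\end{align}
It is shown there that for $k\ge1$, $|\alpha_k(m_\zeta(\nu))|$ is the modulus of the
$k$-th Nevanlinna--Pick parameter of $f$ at $\zeta$.

\begin{theorem}\label{thm:mob}
Let $0<|\zeta|<1$ and let $(\epsilon_n)$ be positive and nonincreasing.
\begin{itemize}
\item[(i)] If $\sum_{k=n}^{2n}|\alpha_k(\nu)|^2\to0$, the same holds for
$m_\zeta(\nu)$. In particular, $\alpha_n(\nu)=o(n^{-1/2})$ implies $m_\zeta(\nu)\in\N$.
\item[(ii)] If $\limsup\sqrt n\,\epsilon_n>0$, there is a probability measure $\nu$
with $|\alpha_n(\nu)|\le\epsilon_n$ for all $n$ and $m_\zeta(\nu)\notin\N$.
\item[(iii)] If $\limsup\sqrt n\,\epsilon_n=\infty$, this measure can be chosen so that
the shifts $(\alpha_{n+j}(m_\zeta(\nu)))_{j\ge0}$, $n\ge0$, are dense in
$\overline\D^{\,\mathbb N}$ for the product topology.
\end{itemize}
\end{theorem}

\begin{remark}
Take $\epsilon_n\to0$ in (iii), with $\sqrt n\,\epsilon_n\to\infty$ as slowly as we
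please. By \eqref{geom}, the $k$-th term of \eqref{SR2} is $O(\epsilon_k^2)$. The
terms of \eqref{SR1} are unbounded.
\end{remark}

\subsection{Homeomorphisms of the circle}
A \emph{gauge} is a continuous, strictly increasing function
$\Gamma:[0,1]\to[0,\infty)$ with $\Gamma(t)=o(t^2)$ as $t\to0$. For the gauge
$\Gamma(t)=t^2/\log(e/t)$, the condition $\sum\Gamma(|\alpha_k|)<\infty$ implies
$(\alpha_k)\in\ell^p$ for all $p>2$. The isometries $z\mapsto cz$ and
$z\mapsto c\bar z$ leave every $|\alpha_k|$ unchanged.

\begin{theorem}\label{thm:rigid}
Let $T$ be a homeomorphism of $\T$ which is not an isometry, and let $\Gamma$ be a
gauge. There is a nontrivial probability measure $\nu$ such that
\[
\sum_{k\ge0}\Gamma(|\alpha_k(\nu)|)<\infty\qquad\text{and}\qquad
\limsup_{n\to\infty}|\alpha_n(T(\nu))|>0 .
\]
If $T(\bar z)=\overline{T(z)}$, then $\nu$ can be chosen symmetric, that is,
invariant under $z\mapsto\bar z$.
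\end{theorem}

Thus a homeomorphism maps $\N$ into itself if and only if it is an isometry. For
general $T$ we do not determine a pointwise threshold as in Theorem \ref{thm:mob}.

\subsection{Szeg\H{o} and Delsarte--Genin}
Consider two families of mappings acting on symmetric measures on $\T$.
\begin{itemize}
\item[(Sz)] $e^{\pm i\theta}\mapsto\Psi(\theta)$, where $\Psi:[0,\pi]\to[-2,2]$ is a
homeomorphism.
\item[(DG)] $e^{i\theta}\mapsto\Psi(\theta)$, where $\Psi:[0,2\pi]\to[-2,2]$ is a
homeomorphism with $\Psi(2\pi-\theta)=-\Psi(\theta)$. A mass at $1$ is shared equally
between $\pm2$.
\end{itemize}

\begin{corollary}\label{cor}
Let $\Gamma$ be a gauge and $\Psi$ as in {\rm(Sz)} (resp.\ {\rm(DG)}). The Jacobi
coefficients of $\Psi(\nu)$ satisfy $\mathsf a_n\to1$, $\mathsf b_n\to0$ for every
symmetric $\nu$ with $\sum\Gamma(|\alpha_k(\nu)|)<\infty$ if and only if
$\Psi(\theta)=\pm2\cos\theta$ (resp.\ $\Psi(\theta)=\pm2\cos(\theta/2)$).
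\end{corollary}

\section{Measures with small coefficients}\label{sec:small}

\subsection{Curved phases}
The following bound is of the Deift--Zhou type \cite{DZ,Do}. We need uniformity in
the index and in $\psi$, and give a direct proof in the Appendix.

\begin{proposition}\label{prop:disp}
Let $J$ be a finite union of disjoint closed arcs and $\phi$ a smooth real function
on $J$ with $\phi'>0$ and $\phi''\ne0$ everywhere. Let $g$ be smooth and supported
in the interior of $J$, with $\|g\|_\infty<1$. There is a constant $C=C(J,\phi,g)$
with the following property. For $0<s\le1$ and $\psi$ smooth and real on $J$, put
$F_n=P_{\ge0}(sge^{i(n\phi+\psi)})$. Then $\|F_n-sge^{i(n\phi+\psi)}\|_\infty\to0$,
and for $n$ large enough (depending also on $s,\psi$) the Schur parameters
$\gamma_k$ of $F_n$ satisfy
\[
\sup_k|\gamma_k|\le Cs\,n^{-1/2},\qquad \sum_k|\gamma_k|^2\le C .
\]
In particular $\sum_k\Gamma(|\gamma_k|)\to0$ as $n\to\infty$, for every gauge $\Gamma$.
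\end{proposition}

\subsection{Random signs}
Let $C_8\ge1$ be the norm of $P_{\ge0}$ on $L^8(\lambda)$ and $s_0=1/(4C_8)$. Fix a
Borel set $A$ and a real function $h$ vanishing off $A$, with $|h|\le s_0$. For a
unimodular function $B$ and $k\ge0$, define in $L^2(\lambda)$
\begin{gather*}
\Pi_k^B=P_{\ge1}-BP_{\ge k}\bar B,\qquad R_k^B=\sum_{d\ge0}(-h\Pi_k^B)^dh,\\
\Lambda_k(B)=\langle R_k^B1,z^kB\rangle,\qquad Y_k(B)=\langle R_k^B1,1\rangle .
\end{gather*}
The operator $R_k^B$ is self-adjoint, has norm at most $1/2$ on $L^2$ and on $L^8$,
and its values vanish off $A$. (For the use of the Riesz projection on $L^p$ in
estimates of orthogonal polynomials, compare \cite{DR}.)

Let $\nu=|D|^2\lambda$ be BS of order $N$ and $k\ge N$, so that $\varphi_k^*=1/D$.
Multiplication by $D$ maps $L^2(\nu)$ unitarily onto $L^2(\lambda)$. It sends
$\varphi_k^*$ to $1$, $z\varphi_k$ to $zb_k=z^{k+1}D/\bar D$, and
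$\operatorname{span}(z,\dots,z^k)$ onto $zH^2\ominus zb_kH^2$. So \eqref{Tmat} becomes
\begin{equation}\label{model}
\alpha_k((1+h)\nu)=\frac{\Lambda_{k+1}(D/\bar D)}{1+Y_{k+1}(D/\bar D)}\qquad(k\ge N).
\end{equation}

\begin{lemma}\label{lem:signs}
{\rm(a)} $|Y_k(B)|\le1/2$ and $\sum_k|\Lambda_k(B)|^2\le3/2$.

{\rm(b)} $|\Lambda_k(B)-\Lambda_k(B')|+|Y_k(B)-Y_k(B')|\le C\|\one_A(B-B')\|_{4/3}$,
with $C$ absolute.

{\rm(c)} For each $\varepsilon>0$ there is an integer $M$, independent of $A,h,B$,
with the following property. If $A$ is partitioned into $M$ sets of equal measure,
some function $\omega:A\to\{\pm1\}$, constant on each of them, satisfies
$\sup_k|\Lambda_k(\omega B)|\le\varepsilon$.
\end{lemma}

By (b), it does not matter how $\omega$ is extended outside $A$.

\begin{proof}
Operators $R,R'$ built from $\Pi,\Pi'$ with the same $h$ satisfy
\begin{equation}\label{res}
R-R'=R(\Pi'-\Pi)R' .
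\end{equation}
With $e_k=z^kB$ we have $\Pi^B_{k+1}-\Pi^B_k=\langle\,\cdot\,,e_k\rangle e_k$, and
\eqref{res} gives
$Y_k-Y_{k+1}=|\Lambda_k|^2/(1+\langle R_k^Be_k,e_k\rangle)$. Hence
\begin{equation}\label{mono}
\tfrac23|\Lambda_k|^2\le Y_k-Y_{k+1}\le2|\Lambda_k|^2,
\end{equation}
which proves (a). For (b), insert
\[
\Pi_k^{B'}-\Pi_k^B=(B-B')P_{\ge k}\bar B+B'P_{\ge k}\overline{(B-B')}
\]
in \eqref{res}. H\"older's inequality with exponents $4/3,8,8$ gives
$|\langle(R_k^B-R_k^{B'})1,y\rangle|\le C\|\one_A(B-B')\|_{4/3}$ whenever $|y|\le1$.
The remaining term $\langle R_k^{B'}1,z^k(B-B')\rangle$ obeys the same bound.

For (c), take the $M$ signs independent and uniform, and evaluate $\Lambda_k$, $Y_k$
at $\omega B$. By (b), changing one sign changes them by at most $CM^{-3/4}$. By the
Efron--Stein inequality \cite{ES}, a variance is at most the sum of the squares of
these maximal changes. So $\Lambda_k$, $Y_k$ and $Y_\infty=\lim Y_k$ have variance at
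most $CM^{-1/2}$. Since $\Lambda_k(-\omega B)=-\Lambda_k(\omega B)$, we get
$\mathbb E|\Lambda_k|^2\le CM^{-1/2}$.

To pass to the supremum we use monotonicity, as in the Glivenko--Cantelli theorem.
Put $t=\varepsilon^2/6$. For large $M$, \eqref{mono} shows that the nonincreasing
sequence $\mathbb EY_k\in[-\frac12,\frac12]$ has steps at most $t$. Choose
$0=k_0<\dots<k_r=\infty$, with $r\le1+1/t$, such that
$\mathbb EY_{k_i}-\mathbb EY_{k_{i+1}}\le2t$. If $M$ is large, Chebyshev's inequality
provides an $\omega$ with $|Y_{k_i}-\mathbb EY_{k_i}|\le t$ for all $i$. For
$k_i\le k<k_{i+1}$ we then have
$\frac23|\Lambda_k|^2\le Y_{k_i}-Y_{k_{i+1}}\le4t$.
\end{proof}

\section{Proof of Theorem \ref{thm:mob}}\label{sec:mob}

In this section $T=m_\zeta$ and $T(e^{i\theta})=e^{i\phi(\theta)}$. The derivative
$\phi'$ is the Poisson kernel, so $\phi''$ vanishes only at $\pm\zeta/|\zeta|$. There
is an integer $K=K(\zeta)$ such that:
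\begin{itemize}
\item[($*$)] if $\deg p\le d$ and $d\ge1$, then $p\circ m_{\pm\zeta}$ is within
$e^{-d}\|p\|_\infty$, uniformly on $\overline\D$, of a polynomial of degree at most $Kd$.
\end{itemize}
Indeed, on a fixed circle of radius $r\in(1,1/|\zeta|)$ we have
$|p\circ m_{\pm\zeta}|\le C^d\|p\|_\infty$, and Cauchy's estimates apply.

\subsection{Proof of (i)}
Normalize $\nu$ and put $\mu=T(\nu)$. Since $\nu\in\N$, \eqref{rec} gives
$\|\varphi_d\|_\infty\le e^{o(d)}$, hence $\|q\|_\infty\le e^{o(d)}\|q\|_{L^2(\nu)}$
for $\deg q\le d$. Let
\[
Z_d=\sum_{k\le d}|\varphi_k(\zeta)|^2
=\max\{|q(\zeta)|^2:\deg q\le d,\ \|q\|_{L^2(\nu)}=1\}\ge1 .
\]
We claim that
\begin{equation}\label{cone}
(1-o(1))\,Z_{\lfloor n/K\rfloor}\le\kappa_n(\mu)^2\le(1+o(1))\,Z_{Kn}.
\end{equation}
For the first inequality, let $q$ be extremal for $Z_{\lfloor n/K\rfloor}$. The
function $q\circ m_{-\zeta}$ has norm one in $L^2(\mu)$ and value $q(\zeta)$ at $0$.
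By ($*$), it is uniformly within $o(1)$ of a polynomial of degree at most $n$. For the
second, let $p=\varphi_n^*(\mu)$ and let $q$ approximate $p\circ T$ as in ($*$). Then
\[
(1-e^{-n})\|p\|_\infty\le\|q\|_\infty\le e^{o(n)}(1+e^{-n}\|p\|_\infty),
\]
so $\|p\|_\infty\le e^{o(n)}$. Therefore $\|q\|_{L^2(\nu)}=1+o(1)$ and
$q(\zeta)=\kappa_n(\mu)+o(1)$, which proves \eqref{cone}.

The Christoffel--Darboux formula
$(1-|\zeta|^2)Z_{k-1}=|\varphi_k^*(\zeta)|^2-|\varphi_k(\zeta)|^2$ yields
$\log(Z_k/Z_{k-1})\le|b_k(\zeta)|^2/(1-|b_k(\zeta)|^2)$. By \eqref{geom},
\[
|b_k(\zeta)|\le|\zeta|^k+\sum_{j<k}|\zeta|^{k-1-j}|\alpha_j(\nu)| .
\]
For $n\le k\le 2n$, the terms with $j<n/2$ are exponentially small. Young's inequality
for the others gives $\sum_{k=n}^{2n}|b_k(\zeta)|^2\to0$. Hence $Z_{2n}/Z_n\to1$, and
by \eqref{cone}
\[
\sum_{k=n}^{2n}|\alpha_k(\mu)|^2\le\log\frac{\kappa_{2n+1}(\mu)^2}{\kappa_n(\mu)^2}
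\le\log\frac{Z_{K(2n+1)}}{Z_{\lfloor n/K\rfloor}}+o(1)\longrightarrow0 .
\]

\subsection{Proof of (ii) and (iii)}

\emph{Step 1: Producing one block.}
Let $\nu_0$ be BS of order $N$. Its image $\mu_0=T(\nu_0)=|D|^2\lambda$ has a smooth
positive density. Let $G$ be the Schur function with parameters
$a_0,\dots,a_L,0,0,\dots$ in $\D$. It is rational and $\|G\|_\infty<1$. Let
$\chi:\T\to[0,1]$ be smooth and vanish near $T(\pm\zeta/|\zeta|)$. We apply
Proposition \ref{prop:disp} on two arcs avoiding $\pm\zeta/|\zeta|$, with amplitude
$(\chi G)\circ T$ and
\[
e^{i\psi}=\overline{zb_N(\nu_0)}\cdot(zD/\bar D)\circ T .
\]
For large $n$, the measure $\nu_n=\nu_0[F_n]$ satisfies
\begin{equation}\label{small}
|\alpha_k(\nu_n)|\le C(\chi,G)\,n^{-1/2}\qquad(k\ge N).
\end{equation}
The constant does not depend on $\nu_0$, and $C(\chi,G)\le C(\chi)s$ when $G$ is a
constant $s\in(0,1/2]$.

Put $x_n=z^{n+1}GD/\bar D$. By \eqref{glue}, $T(\nu_n)=(1+o(1))\PP(\chi x_n)\mu_0$,
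with a uniform error. Let $\mu_n$ have the first $n$ V-coefficients of $\mu_0$,
followed by the Schur parameters of $G$. By \eqref{khr} and Baxter's theorem,
$\mu_n=(1+o(1))\PP(x_n)\mu_0$. Thus $T(\nu_n)=(1+h)\mu_n$, where
\[
C_G^{-1}\le1+h\le C_G,\qquad |h|\le C_G\|G\|_\infty\one_{\{\chi\ne1\}}+o(1).
\]
Also $|\varphi_{n+j}(\mu_n)|^2\mu_n\le C_G\lambda$ for $j\ge0$, by \eqref{khr}. So
\eqref{stab} gives, for $\nu=\nu_n$,
\begin{equation}\label{block}
\max_{0\le j\le L}|\alpha_{n+j}(T(\nu))-a_j|
\le C_G\|G\|_\infty\,\lambda(\chi\ne1)^{1/2}+o(1).
\end{equation}
For constants $G\equiv s\in(0,1/2]$, one can take $C_G$ absolute.

The bound \eqref{block} holds, uniformly, for all probability measures $\nu$ which
share their first $2Kn$ V-coefficients with $\nu_n$. Indeed, by ($*$) the moments of
$T(\nu)$ and $T(\nu_n)$ of order at most $2n$ differ by at most $2e^{-2n}$. The integrals
of $|p|^2$, $\deg p\le2n$, then differ by at most $2(2n+1)e^{-2n}\|p\|_2^2$. The density of
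$T(\nu_n)$ is bounded below independently of $n$, so Lemma \ref{lem:pert}(a) applies.

\emph{Step 2: Iteration.}
Let $0<c<\limsup\sqrt l\,\epsilon_l$. Take $l$ large with $\sqrt l\,\epsilon_l>c$ and
$n=\lfloor l/(2K)\rfloor$. Then $\epsilon_k\ge c\,(4Kn)^{-1/2}$ for $k<2Kn$. If
\begin{equation}\label{fit}
C(\chi,G)\le c\,(4K)^{-1/2},
\end{equation}
it follows from \eqref{small} that $|\alpha_k(\nu_n)|\le\epsilon_k$ for $N\le k<2Kn$.
We keep the first $2Kn$ coefficients of $\nu_n$, replace the others by zero, and repeat
Step 1 from this BS measure of order $2Kn$. Starting from $\lambda$ and $N=0$, this
defines a measure $\nu$ with $|\alpha_k(\nu)|\le\epsilon_k$ for all $k$, which satisfies
\eqref{block} at every stage.

For (ii), use the same $\chi$ and the same $G\equiv s$ at all stages. First choose $\chi$
with $C_G\lambda(\chi\ne1)^{1/2}\le1/4$, then $s$ so small that \eqref{fit} holds. We
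obtain $|\alpha_n(T(\nu))|\ge s/2$ infinitely often. In case (iii), $c$ may be increased
at each stage, so \eqref{fit} is no restriction. Let $(a_0,\dots,a_L)$ run infinitely
often through every finite sequence in $\D\cap(\mathbb Q+i\mathbb Q)$. At stage $r$,
choose $\chi$ and then $n$ so that the right side of \eqref{block} is less than $1/r$.
\qed

\section{Proofs of Theorem \ref{thm:rigid} and Corollary \ref{cor}}\label{sec:rigid}

Replacing $T$ by $\bar T$ if necessary, we assume that
$T(e^{i\theta})=e^{i\phi(\theta)}$ with $\phi$ continuous and strictly increasing, and
that $T$ is not a rotation.

\subsection{An alternative}
Let $A\ne\T$ be a closed arc of positive length. For a real continuous function $V$
supported in $\T\setminus A$, and $\theta\in A$, put
\[
\HH V(\theta)=\int\cot\frac{\theta-t}2\,V(t)\frac{dt}{2\pi},\qquad
\HH_TV(\theta)=\int\cot\frac{\phi(\theta)-\phi(t)}2\,V(t)\frac{d\phi(t)}{2\pi}.
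\]
These are the restrictions to $A$ of $\widetilde V$ and of
$(\widetilde{V\circ T^{-1}})\circ T$. We call $A$ \emph{free} if the pairs
$(\HH V,\HH_TV)$, with $V$ smooth, are dense in $C(A,\mathbb R)^2$.

\begin{lemma}\label{lem:alt}
Suppose that no arc is free. Then $T(\lambda)=w\lambda$ with $\log w\in L^1(\lambda)$,
and on some closed arc $J$ the function $\phi$ is smooth with $\phi'>0$, $\phi''\ne0$.
\end{lemma}

\begin{proof}
Fix $A$. By the Hahn--Banach theorem there are real measures $\tau_1,\tau_2$ on $A$, not
both zero, with $\int\HH V\,d\tau_1=\int\HH_TV\,d\tau_2$ for all smooth $V$ supported off
$A$. This means that
\begin{equation}\label{ode}
K_1(t)\,dt=K_2(\phi(t))\,d\phi(t)\qquad\text{off }A,
\end{equation}
where $K_1(t)=\int\cot\frac{\theta-t}2\,d\tau_1(\theta)$ and
$K_2(t)=\int\cot\frac{\phi(\theta)-t}2\,d\tau_2(\theta)$ are real analytic off $A$ and
$T(A)$ respectively. If $K_1$ vanishes on an interval, then
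$\int\frac{\xi+z}{\xi-z}\,d\tau_1(\xi)$ vanishes on the connected set
$\mathbb C\setminus A$, and $\tau_1=0$. The same applies to $K_2$ and $\tau_2$. Both $dt$
and $d\phi$ have full support, so by \eqref{ode} neither function vanishes on an interval.

Since $A$ is arbitrary, integration of \eqref{ode} shows that every $t_0$ has a
neighbourhood on which
\begin{equation}\label{conj}
Q_1(t)=Q_2(\phi(t)),
\end{equation}
with $Q_1,Q_2$ real analytic and nonconstant. By compactness, $\phi$ is real analytic with
$\phi'>0$ outside a finite subset of $\T$. Hence $T(\lambda)$ has the density
$w=(\phi^{-1})'$. Near $\phi(t_0)$, \eqref{conj} gives $w\ge c|Q_2'|$, so $\log w$ is
integrable.

If the arc $J$ did not exist, $\phi$ would be piecewise linear. Let $c_\pm>0$ be its slopes
on the two sides of $t_0$. By \eqref{conj} and analytic continuation,
$Q_2(\phi(t_0)+c_+x)=Q_2(\phi(t_0)+c_-x)$ for small $x$, which forces $c_+=c_-$. Then $\phi$
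would be linear and $T$ a rotation.
\end{proof}

\subsection{One large coefficient}

\begin{proposition}\label{prop:step}
Assume that $T$ maps every BS measure into $\N$. Then there is $c>0$ with the following
property. For every $N$, every BS measure $\nu_0$ of order $N$ and every $\eta>0$, there
are a measure $\nu$ and an index $n>N$ such that
\[
|\alpha_k(\nu)-\alpha_k(\nu_0)|<\eta\ \ (k<N),\qquad
\sum_{k\ge N}\Gamma(|\alpha_k(\nu)|)<\eta,\qquad |\alpha_n(T(\nu))|>c .
\]
\end{proposition}

In both parts of the proof, $\mu_0=T(\nu_0)$ and $b_N=b_N(\nu_0)$.

\begin{proof}[Proof when no arc is free]
Let $J$ be as in Lemma \ref{lem:alt} and $\ell=\lambda(T(J))$. By that lemma,
$\mu_0=|D|^2\lambda$ with $D$ outer. Choose a smooth $g$, supported in the interior of
$T(J)$, with $|g|\le1$ and $|\int g\,\bar D/D\,d\lambda|\ge\ell/2$. For small $s>0$, let
\[
\nu_n=\nu_0[F_n],\qquad F_n=P_{\ge0}\big(s\,\overline{zb_N}\,(g\circ T)\,T^{n+1}\big).
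\]
By Proposition \ref{prop:disp}, $\nu_n$ meets the first two requirements for large $n$.
By \eqref{glue}, $T(\nu_n)=(1+h_n)\mu_0$ with $h_n=2s\Re(gz^{n+1})+O(s^2)+o(1)$ uniformly,
the $O$-constant being absolute. Szeg\H{o}'s theorem and the Riemann--Lebesgue lemma give
\begin{align*}
\int h_n\bar z^{n+1}\varphi_n^*(\mu_0)^2\,d\mu_0
&=\int h_n\bar z^{n+1}\frac{\bar D}D\,d\lambda+o(1)\\
&=s\int g\frac{\bar D}D\,d\lambda+O(s^2)+o(1).
\end{align*}
So \eqref{first} yields $|\alpha_n(T(\nu_n))|\ge\frac38s\ell-Cs^2-o(1)$. It remains to take
for $s$ a small absolute multiple of $\ell$.
\end{proof}

\begin{proof}[Proof when there is a free arc $A$]
Put $\ell=\lambda(T(A))$, $s=\min(s_0,\ell/8)$ and $c=s\ell/5$. Below, $C$ denotes
absolute constants, and $\varepsilon>0$ is small in terms of $s\ell$, $\eta$ and $\Gamma$.
Take $M$ from Lemma \ref{lem:signs}(c) and divide $A$ into $M$ equal arcs. Let $\Omega$ be
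the finite set of corresponding sign functions. We build a candidate for every
$\omega\in\Omega$, and select one at the end.

\emph{Step 1: Prescribing the phases.}
Since $A$ is free, there are smooth real functions $U_\omega$ supported off $A$ such that
\begin{equation}\label{phases}
\|\one_A(e^{i\HH U_\omega}-\omega)\|_2<\varepsilon,\qquad
\sup_A|\HH_TU_\omega|<\varepsilon .
\end{equation}
Choose a smooth $g_0:\T\to[0,1)$, supported in the interior of a closed arc $J$ disjoint
from $A$, and equal to a constant close to $1$ near the supports of all the $U_\omega$.
Put $V_0=\log(1-g_0^2)$. Then $V_0+U_\omega<0$ near these supports. Hence
$V_0+U_\omega=\log(1-g_\omega^2)$, with $g_\omega:\T\to[0,1)$ smooth and supported in the
interior of $J$.

\emph{Step 2: Realizing them with small coefficients.}
Fix a smooth $\vartheta$ on $J$ with $\vartheta'>0$ and $\vartheta''\ne0$, and let
$W_\omega=\PP(zb_Ng_\omega e^{il\vartheta})$ for a large integer $l$. This function equals
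$1$ off $J$, and
\[
\log W_\omega-V_0=U_\omega+2\Re\sum_{j\ge1}\frac1j(zb_Ng_\omega)^je^{ijl\vartheta}.
\]
The measures $dt$ and $d\phi$ have no atoms. By \eqref{wiener} with $u=e^{ij\vartheta}$ and a
diagonal argument, the series tends weakly to zero for both measures and all $\omega$, along
a sequence of values of $l$. The kernels of $\HH$ and $\HH_T$ are continuous on $A\times J$.
So, for large $l$ in this sequence,
\begin{equation}\label{phases2}
\text{\eqref{phases} holds with $\log W_\omega-V_0$ in place of $U_\omega$.}
\end{equation}
Now apply Proposition \ref{prop:disp} and \eqref{glue} to
$\nu_0[P_{\ge0}(g_\omega e^{il\vartheta})]$, and fix $l$ large. This measure has a smooth
positive density. By Baxter's theorem, replacing its coefficients by zero from a large index
$N'>N$ on changes the density by a factor uniformly close to $1$. We obtain BS measures
$\nu_\omega=|D_\omega|^2\lambda$ of order $N'$, with the same first $N$ coefficients as
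$\nu_0$, such that
\begin{equation}\label{nuomega}
\nu_\omega=e^{r_\omega}W_\omega\,\nu_0,\qquad\sup|r_\omega|<\varepsilon,\qquad
\sum_{k\ge N}\Gamma(|\alpha_k(\nu_\omega)|)<\eta/2,
\end{equation}
where $r_\omega$ is continuous. Write $\nu_0=|D_0|^2\lambda$ and
$B=e^{i\widetilde V_0}D_0/\bar D_0$. Conjugation is a contraction of $L^2(\lambda)$, so
\eqref{phases2} gives
\begin{equation}\label{Bomega}
\|\one_A(D_\omega/\bar D_\omega-\omega B)\|_2\le C\varepsilon .
\end{equation}

\emph{Step 3: The image measures.}
By the Weierstrass and Fej\'er--Riesz theorems, there are polynomials $q_\omega$ as in
Lemma \ref{lem:rel} with
$\sup\big|\log|q_\omega|^2+\log W_\omega\circ T^{-1}\big|<\varepsilon$. Put
$\mu_\omega=|q_\omega|^{-2}\mu_0$. The density of $T(\nu_\omega)$ with respect to $\mu_\omega$
lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. Let $\Xi$ be equal to
$e^{-i\HH_TV_0}\circ T^{-1}$ on $T(A)$ and to zero elsewhere. Since $q_\omega$ is outer,
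\eqref{phases2} gives
\begin{equation}\label{Xi}
\|\one_{T(A)}(q_\omega/\bar q_\omega-\Xi)\|_2\le C\varepsilon .
\end{equation}
In contrast with \eqref{Bomega}, the function $\Xi$ does not depend on $\omega$.

The measure $\mu_0$ belongs to $\N$ and has no atoms. Let $\xi_n,\sigma_n$ be associated with
it as in Lemma \ref{lem:sub}. From now on $n\to\infty$ along the subsequence given by that
lemma for $p_0=\Xi^2$. Define
\[
\hat h_n=s\Re(\Xi\xi_n),\qquad h_n=\hat h_n\circ T .
\]
By Lemma \ref{lem:rel}, $\mu_\omega\in\N$ and
\[
\int\hat h_n\bar z^{n+1}\varphi_n^*(\mu_\omega)^2\,d\mu_\omega
=\int\hat h_n\frac{q_\omega}{\bar q_\omega}\,\xi_n\,d\sigma_n+o(1).
\]
Both functions in \eqref{Xi} are continuous on $T(A)$, and $\sigma_n\to\lambda$. So we may
replace $q_\omega/\bar q_\omega$ by $\Xi$, with an error at most $C\varepsilon+o(1)$. Moreover
\[
\Re\int\hat h_n\,\Xi\xi_n\,d\sigma_n
=\frac s2\Big(\sigma_n(T(A))+\Re\int\Xi^2\xi_n^2\,d\sigma_n\Big)\longrightarrow\frac{s\ell}2 .
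\]
Apply \eqref{first} to $\mu_\omega$, and then Lemma \ref{lem:pert}(a). For large $n$ and all
$\omega\in\Omega$ we get
\begin{equation}\label{big}
\big|\alpha_n\big(T((1+h_n)\nu_\omega)\big)\big|
\ge\tfrac38s\ell-s^2-C\varepsilon-o(1)>c .
\end{equation}

\emph{Step 4: Choosing the signs.}
As $h_n\to0$ weakly in $L^2(\nu_0)$, the measures $(1+h_n)\nu_\omega$ converge weakly to
$\nu_\omega$. Fix $n>N$ so large that, for every $\omega$, \eqref{big} holds and the measure
$\nu=(1+h_n)\nu_\omega$ satisfies
\[
|\alpha_k(\nu)-\alpha_k(\nu_0)|<\eta\ \ (k<N),\qquad
\sum_{N\le k<N'}\Gamma(|\alpha_k(\nu)|)<\eta/2 .
\]
The function $h_n$ vanishes off $A$, $|h_n|\le s_0$, and neither $h_n$ nor $B$ depends on
$\omega$. Let $\omega$ be given by Lemma \ref{lem:signs}(c) for this pair. By \eqref{model},
\eqref{Bomega} and Lemma \ref{lem:signs}(a),(b),
\[
\sup_{k\ge N'}|\alpha_k(\nu)|\le C\varepsilon,\qquad\sum_{k\ge N'}|\alpha_k(\nu)|^2\le6 .
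\]
Hence $\sum_{k\ge N'}\Gamma(|\alpha_k(\nu)|)\le6\sup_{0<t\le C\varepsilon}\Gamma(t)/t^2<\eta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}
If the image of some BS measure is not in $\N$, we are done. Otherwise Proposition
\ref{prop:step} applies. The set
\[
X=\Big\{\alpha\in\D^{\mathbb N}:\sum_k\Gamma(|\alpha_k|)\le1\Big\}
\]
is closed in the Polish space $\D^{\mathbb N}$, and we identify its points with probability
measures. The finitely supported sequences with $\sum\Gamma(|\alpha_k|)<1$ are dense in $X$.
The sets
\[
O_m=\{\nu\in X:|\alpha_n(T(\nu))|>c\text{ for some }n\ge m\}
\]
are open, because $\nu\mapsto T(\nu)$ is weakly continuous. They are dense by Proposition
\ref{prop:step}, used with $N$ large and $\eta$ small. By Baire's theorem
$\bigcap_mO_m\ne\emptyset$, which proves the first assertion.

Suppose now that $T(\bar z)=\overline{T(z)}$. Replacing $T$ by $-T$ if necessary, we may take
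$\phi$ odd. We repeat the argument with real sequences in $X$ and symmetric BS measures. The
following choices keep every measure symmetric.

The arc $A$ is replaced by $A=A_+\cup\overline{A_+}$, where $A_+$ is a closed arc of the open
upper half circle and the bar denotes conjugation. We call $A$ free if the pairs
$(\HH V,\HH_TV)$, with $V$ smooth, even and supported off $A\cup\{\pm1\}$, are dense in
$C(A_+,\mathbb R)^2$. Both operators exchange even and odd functions. If $A$ is not free, the
odd extensions of $\tau_1,\tau_2$ therefore satisfy
$\int\HH V\,d\tau_1=\int\HH_TV\,d\tau_2$ for $V$ of either parity. This gives \eqref{ode} off
$A\cup\{\pm1\}$, hence off $A$, since neither side has atoms. The rest of the proof of Lemma
\ref{lem:alt} is unchanged.

If no such $A$ is free, take $J$ in the open upper half circle, replace it by $J\cup\bar J$,
and choose $g$ with $g(\bar z)=\overline{g(z)}$. This is possible because $D$ has the same
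symmetry. Then $F_n$ has real Taylor coefficients, and so real Schur parameters.

If $A$ is free, partition it into $M$ pairs of conjugate arcs. Take $U_\omega$ and $g_0$ even,
let $J$ be a symmetric union of four closed arcs disjoint from $A\cup\{\pm1\}$, and let
$\vartheta(\theta)=\theta^3$ for $|\theta|<\pi$. The estimates \eqref{phases} pass from $A_+$ to
$\overline{A_+}$ by symmetry, and the measures $\nu_\omega$ are symmetric. Finally, $\Xi\xi_n$
takes conjugate values at conjugate points, so $h_n$ is even. \qed

\subsection{Proof of Corollary \ref{cor}}
Let $\mu$ be symmetric, with V-coefficients $\alpha_k$, and put
$y_k=(1-\alpha_{k-2})(1+\alpha_{k-1})\ge0$. For $k\ge2$, the Jacobi coefficients of its image
are (see \cite[Sections 2.1, 4.1 and 4.2]{GNR})
\begin{alignat*}{3}
\mathsf a_k^2&=y_{2k-1}y_{2k},\qquad&\mathsf b_{k+1}&=y_{2k}+y_{2k+1}-2\qquad
&&\text{under }2\cos\theta,\\
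\mathsf a_k^2&=y_k,&\mathsf b_k&=0&&\text{under }2\cos(\theta/2).
\end{alignat*}
So $\mu\in\N$ implies $\mathsf a_k\to1$, $\mathsf b_k\to0$. For the converse, note that
\begin{equation}\label{two}
(1-x_k)(1+x_{k+1})=1,\qquad x_k\in[-1,1],\quad k\in\mathbb Z,
\end{equation}
has only the zero solution. Indeed, any other solution never vanishes and satisfies
$1/x_{k+1}=1/x_k-1$, which is incompatible with $|1/x_k|\ge1$ for all $k\in\mathbb Z$. Assume
$\mathsf a_k\to1$, $\mathsf b_k\to0$, and pass to any two-sided limit of even shifts of
$(\alpha_k,y_k)$. In the first case $x_k=y_{2k}-1$ solves \eqref{two}, so $y\equiv1$. In the
second case $y\equiv1$ directly. Then the limit of the shifts of $(\alpha_k)$ solves
\eqref{two} and vanishes. Hence $\mu\in\N$.

Every $\Psi$ in (Sz) or (DG) is the classical mapping composed with a homeomorphism $T$ of $\T$
which commutes with conjugation. This $T$ is an isometry exactly when $\Psi$ is the classical
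mapping up to sign. The symmetric case of Theorem \ref{thm:rigid} completes the proof. \qed

\section{Appendix}

The letters $A,B,U,V$ have a new meaning in this section.

\subsection{An approximate formula for Schur parameters}
The function $\delta$ below is the scalar factor of \cite{DZ}. A stationary quadratic expression
takes the place of their contour deformation.

\begin{lemma}\label{lem:delta}
Let $f\in H^\infty$, $\|f\|_\infty\le r<1$, have Schur parameters $\gamma_k$. Then
$\sum|\gamma_k|^2\le-\log(1-r^2)$. For a Borel set $S\subset\T$, let $\delta$ be the outer function
with $|\delta|^{-2}=1-\one_S|f|^2$ and $\delta(0)>0$. Then, for every $k$,
\[
|\gamma_k|\le C_r\Big(\Big|\int\bar z^kf\,\frac\delta{\bar\delta}\,d\lambda\Big|+\|E\|_2^2\Big),
\qquad E=\one_Sf\delta-P_{<k}(f\delta).
\]
\end{lemma}

\begin{proof}
Define the Wall polynomials on $\T$ by $A_0=0$, $B_0=1$ and
\[
A_{k+1}=A_k+\gamma_kz^k\bar B_k,\qquad B_{k+1}=B_k+\gamma_kz^k\bar A_k .
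\]
Then $\deg A_k<k$, $\deg B_k\le k$ and $B_k(0)=1$. By induction,
\[
V_k:=\bar B_k-f\bar A_k=\prod_{j<k}(1-\bar\gamma_jf_j),\qquad U_k:=fB_k-A_k=z^kf_kV_k .
\]
In particular $A_k=P_{<k}(fB_k)$, and
\[
\pi_k:=\prod_{j<k}(1-|\gamma_j|^2)=\int V_kB_k\,d\lambda=\|B_k\|_2^2-\|A_k\|_2^2\ge1-r^2 .
\]
This gives the first claim.

Let $A,B,U,V$ be $A_k,B_k,U_k,V_k$ multiplied by $\delta(0)\ge1$. Put $X=P_{<k}(f\delta)$,
$b=\delta-B\in zH^2$ and $a=X-A=P_{<k}(fb)$. Since $\delta(1-\one_S|f|^2)=1/\bar\delta$, we have
$b-\bar fa=1/\bar\delta-\bar V+\bar fE$. The first two terms are orthogonal to $b$, so
\[
(1-r^2)\|b\|_2^2\le\|b\|_2^2-\|a\|_2^2=\langle b-\bar fa,b\rangle=\langle\bar fE,b\rangle .
\]
Thus $\|a\|_2+\|b\|_2\le C_r\|E\|_2$. Consider
\[
Q(x,y)=\int\bar z^k\big(fy^2-2xy+\bar fx^2\big)\,d\lambda .
\]
Inspection of the Fourier supports gives
\begin{gather*}
Q(A,B)=\int\bar z^k(UB-A\bar V)\,d\lambda=\delta(0)^2\pi_k\gamma_k,\\
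Q(X,\delta)-Q(A,B)-Q(a,b)=2\int\bar z^k(Ub-\bar Va)\,d\lambda=0 .
\end{gather*}
On the other hand, $X=\one_Sf\delta-E$ implies
\[
f\delta^2-2X\delta+\bar fX^2=f\delta/\bar\delta-2X/\bar\delta+\bar fE^2,
\]
and $\int\bar z^kX/\bar\delta\,d\lambda=0$. Therefore
\[
\delta(0)^2\pi_k\gamma_k=\int\bar z^kf\,\frac\delta{\bar\delta}\,d\lambda
+\int\bar z^k\bar fE^2\,d\lambda-Q(a,b),
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:disp}}
Put $\Theta=n\phi+\psi$. The constants $c,C$ depend only on $J,\phi,g$, and $n$ is large in terms of
all the data. Then $\Theta'\ge cn$ and $cn\le|\Theta''|\le Cn$ on $J$. Repeated integration by parts
shows that the Fourier coefficient of $ge^{i\Theta}$ of index $j<0$ is $O((n+|j|)^{-L})$ for every $L$.
Hence $\|F_n-sge^{i\Theta}\|_{C^2}\le n^{-3}$. It follows that $\|F_n\|_\infty\le(1+\|g\|_\infty)/2$, and
that $v=-\frac12\log(1-|F_n|^2)$ satisfies $\|v\|_{C^2}\le C$. The bound on $\sum|\gamma_k|^2$ is then
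given by Lemma \ref{lem:delta}.

Fix $k\ge0$, and apply that lemma with $f=F_n$ and $S=\{\theta\in J:\Theta'(\theta)<k\}$. On each
component of $J$ the function $\Theta'$ is monotone. Let $x(\theta)$ be the distance from $\theta$ to the
point of its component at which $|\Theta'-k|$ is least. On the support of $g$,
\[
|\Theta'-k|\ge cnx,\qquad d(\theta):=\operatorname{dist}(\theta,\partial S)\ge cx .
\]
We have $\log\delta=v\one_S+i\,\widetilde{v\one_S}$. The derivative of $v\one_S$ is $v'\one_S$ plus
boundedly many bounded point masses on $\partial S$. The conjugate functions of these two parts are
$O(1+|\log d|)$ and $O(1/d)$. So $|\delta'|\le C/x$ on the support of $g$; this is trivial if $S$ is
empty.

Let $u$ be one of the four functions obtained by multiplying $g\delta$ or $g\delta/\bar\delta$ by
$\one_S$ or $\one_{J\setminus S}$. A smooth cutoff gives $u=u_0+u_1$, where $|u_0|+|u_1|\le C$, $u_0$ is
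supported in $\{x\le2n^{-1/2}\}$, and $u_1$ is a $C^1$ function supported in $\{x\ge n^{-1/2}\}$ with
$|u_1'|\le C/x$. For $m\ge0$, put $j=k+m$ if the factor is $\one_S$, and $j=k-m$ otherwise. On the support
of $u_1$ we have $|\Theta'-j|\ge cnx+m$. One integration by parts gives
\[
\Big|\int u_1e^{i(\Theta-j\theta)}\,d\theta\Big|\le C\,I(m),\qquad
I(m)=\int_{n^{-1/2}}^\infty\frac{dx}{x(nx+m)} .
\]
Here $I(0)=n^{-1/2}$, and by Minkowski's inequality
\[
\Big(\sum_{m\ge0}I(m)^2\Big)^{1/2}\le C\int_{n^{-1/2}}^\infty\frac{dx}{x\sqrt{nx}}\le Cn^{-1/4}.
\]
Also $\|u_0\|_1\le Cn^{-1/2}$ and $\|u_0\|_2\le Cn^{-1/4}$. Since
\[
E=P_{\ge k}(\one_SF_n\delta)-P_{<k}(\one_{\T\setminus S}F_n\delta),
\]
we conclude that $\|E\|_2\le Csn^{-1/4}$ and
$|\int\bar z^kF_n\,\delta/\bar\delta\,d\lambda|\le Csn^{-1/2}$. Lemma \ref{lem:delta} now gives
$|\gamma_k|\le Csn^{-1/2}$, uniformly in $k$. \qed

\begin{thebibliography}{99}

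\bibitem{BD} R.~Bessonov and S.~Denisov, Zero sets, entropy, and pointwise asymptotics of
orthogonal polynomials, \emph{J. Funct. Anal.} 280 (2021); arXiv:1911.11280.

\bibitem{BH} A.~Beurling and H.~Helson, Fourier--Stieltjes transforms with bounded powers,
\emph{Math. Scand.} 1 (1953), 120--126.

\bibitem{DZ} P.~Deift and X.~Zhou, A steepest descent method for oscillatory Riemann--Hilbert
problems. Asymptotics for the MKdV equation, \emph{Ann. of Math.} 137 (1993), 295--368.

\bibitem{DR} S.~Denisov and K.~Rush, Orthogonal polynomials on the circle for the weight $w$
satisfying conditions $w,w^{-1}\in\mathrm{BMO}$, \emph{Constr. Approx.} 46 (2017), 285--303.

\bibitem{Do} Y.~Do, A nonlinear stationary phase method for oscillatory Riemann--Hilbert
problems, \emph{Int. Math. Res. Not.} (2011); arXiv:0910.2533.

\bibitem{ES} B.~Efron and C.~Stein, The jackknife estimate of variance, \emph{Ann. Statist.} 9
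(1981), 586--596.

\bibitem{GNR} F.~Gamboa, J.~Nagel and A.~Rouault, On some gateways between sum rules,
arXiv:2301.09473.

\bibitem{Kh} S.~Khrushchev, Schur's algorithm, orthogonal polynomials, and convergence of Wall's
continued fractions in $L^2(\T)$, \emph{J. Approx. Theory} 108 (2001), 161--248.

\bibitem{Leb} V.~Lebedev, Quantitative estimates in Beurling--Helson type theorems,
arXiv:1112.5677.

\bibitem{MNT} A.~M\'at\'e, P.~Nevai and V.~Totik, Extensions of Szeg\H{o}'s theory of orthogonal
polynomials, II, \emph{Constr. Approx.} 3 (1987), 51--72.

\bibitem{Simon} B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2,
AMS Colloquium Publications 54, Providence, RI, 2005.

\bibitem{SZ} O.~Szehr and R.~Zarouf, $l_p$-norms of Fourier coefficients of powers of a Blaschke
factor, \emph{J. Anal. Math.} 140 (2020), 1--30.

\end{thebibliography}
\end{document}
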